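\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amssymb, amsfonts, amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}

\title{\LARGE \bf Observers and Vertex Separators Needed to Detect Byzantine Agents in Scalar Linear Distributed Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard graph conditions for attack detection in linear Distributed Control Systems assume that a compromised agent sends the same value to all its neighbors. Under this assumption, $p$ observers and vertex separators of size $p$ rule out undetectable attacks by $p$ nodes. This paper removes the assumption for networks of $n$ agents with scalar states and time invariant linear updates. It first characterizes the graphs that are secure for almost all gains, and shows that recognizing them is coNP-complete. It then solves two design problems. If the topology is free and $n$ is large, exactly $p^2$ observers are necessary and sufficient, and no additional links are needed. If the links must be taken from a given directed graph, separators of size $O(p^2\log n)$ always allow a secure design. For $p\ge2$ and $n\ge 2p^2$, some graphs with separators of size $\Omega(p^2\log n/\log p)$ allow none. Bounds of the same order hold for recovering an unknown initial state, where a slightly weaker lower bound applies even to time varying gains. A platooning example illustrates the results.
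\end{abstract}

\section{Introduction}
In a Distributed Control System (DCS), each agent computes its input from values reported by its neighbors. Vehicle platoons, sensor networks and consensus protocols all work in this way. Usually only a few agents are measured, so an operator must rely on the network itself to carry evidence of an attack to the sensors. The topology therefore decides which attacks can be seen.

This dependence is well understood for additive attacks. Sundaram and Hadjicostis \cite{SH} show that a linear iteration on a $(2p+1)$-connected graph allows the initial values to be recovered despite $p$ malicious agents. Pasqualetti et al. \cite{PBB,PDB} describe undetectable attacks through zero dynamics and structural left invertibility. Weerakkody, Liu, Son and Sinopoli \cite{WLSS} study perfect attacks, which move the state and leave every measurement unchanged. They prove that $p$ compromised nodes generically have no perfect attack if and only if every vertex separator between an agent and the detector has size at least $p$. They also show that, with $n$ agents and $m\ge p$ observers, the sparsest secure design has $np+n-m$ gains. Constrained designs and zero dynamics attacks are treated in \cite{WLSS2,WLS}, and \cite{PMS} surveys the area.

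In these results all neighbors of a compromised agent receive the same value. This is natural for a shared broadcast channel. Over point to point links, however, an agent can send a different value to each neighbor. We call such an agent Byzantine. Attacks on communication are among the questions left open in \cite{WLSS}, and they change the picture considerably. For instance, two Byzantine vehicles defeat the platoon designed there, however large $p$ is.

Byzantine agents have mostly been studied with richer protocols. If nodes can store and forward messages, connectivity $2p+1$ suffices for reliable communication \cite{Dolev}, and local broadcast changes the connectivity needed for consensus only by a constant factor \cite{KNV}. Nonlinear rules that discard extreme values work under graph conditions of a different kind \cite{VTL,LZKS}. In network coding, a faulty node is modeled by errors on its outgoing links \cite{YJC}, and linear codes can fall short of capacity against such nodes \cite{KTT}. To our knowledge, it was not known how many observers or how much connectivity a linear DCS needs against Byzantine agents.

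In this article we answer these questions for the model of \cite{WLSS}, with one scalar state per agent, time invariant linear updates, and a fixed set of at most $p$ compromised nodes. Our main result concerns an arbitrary directed graph of permitted links. Using all permitted links can be insecure, since each link gives its sender another input. We prove that separators of size $O(p^2\log n)$ always allow a secure choice. In the construction each agent keeps $O(p\log n)$ random links and at most one carefully chosen link. The bound is optimal up to a factor $O(\log p)$ for $p\ge2$ and $n\ge2p^2$. Thus, for fixed $p\ge 2$, the separator size that guarantees a secure design is $\Theta(\log n)$, and no bound depending on $p$ alone exists. When the topology is free, we find the exact optimum for large $n$. The number of observers rises from $p$ to $p^2$, while the number of gains stays at $np+n-m$.

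Sections II and III describe the system and the attacks. Section IV characterizes secure graphs and treats unknown initial states. Section V gives the minimal unconstrained design, and Section VI gives the upper and lower bounds under communication constraints. Section VII returns to platooning, and Section VIII concludes.

\section{System Model}
We consider $n$ agents $\X=\{x_1,\dots,x_n\}$ and $m$ observers $\Y$, and let $\V=\X\cup\Y$. A \emph{network} $\G$ is a directed graph on $\V$ in which every agent has a self loop. Each observer has one incoming edge, from the agent it measures, and no outgoing edge. No agent has two observers. An edge between distinct agents is a \emph{link}. A \emph{subnetwork} is obtained by deleting links.

For an agent $v$, let $N[v]$ be the set of its outgoing neighbors. This set contains $v$, and also the observer of $v$ if there is one. For $I\subseteq\X$ we write
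\begin{equation}
N[I]=\bigcup_{v\in I}N[v],\qquad \partial I=N[I]\setminus I .
\end{equation}
A subscript indicates the network when necessary. The out-degree of $v$ is $|\partial\{v\}|$, so the self loop is not counted. Since $|\partial I|=|N[I]|-|I|$, we have the submodular inequality
\begin{equation}
|\partial(I\cup J)|+|\partial(I\cap J)|\le|\partial I|+|\partial J|. \label{submod}
\end{equation}

Add a node $o$, representing the detector, with an edge from every observer. The smallest size of a vertex separator between an agent and $o$ is
\begin{equation}
\kappa(\G)=\min_{\emptyset\ne I\subseteq\X}|\partial I| .
\end{equation}
Indeed, $\partial I$ separates each agent of $I$ from $o$. Conversely, a separator of $(v,o)$ contains $\partial I$, where $I$ is the set that $v$ can still reach after the separator is removed.

Each agent has a scalar state, and in normal operation
\begin{equation}
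x(k+1)=Ax(k)+w(k),\qquad y(k)=Cx(k).
\end{equation}
Here $w$ is noise and $C$ selects the measured states. The matrix $A=[a_{ij}]$ is \emph{admissible} if $a_{ij}=0$ whenever $x_i\notin N[x_j]$. Its other entries are the gains, and ``almost all'' refers to Lebesgue measure on the gains. The detector knows $A$ and $C$ and receives $y$.

\section{Attack Model}
\subsection{Attack Description}
Let $p\ge1$. An attack is carried out by a set $B\subseteq\X$ of Byzantine agents and a set $F\subseteq\V\setminus B$ of nodes under additive attack. Its size is $|B|+|F|$. An agent $x_i\notin B$ follows
\begin{align}
x_i^a(k+1)={}&\sum_{x_j\notin B}a_{ij}x_j^a(k)+\sum_{x_j\in B}a_{ij}\mu_{ij}(k)\nonumber\\
&+u_i(k)+w_i(k).
\end{align}
The messages $\mu_{ij}(k)$ are arbitrary. The input $u_i(k)$ is arbitrary if $x_i\in F$ and zero otherwise. An observer reports arbitrary values if it lies in $F$ or measures an agent of $B$. Otherwise it reports the state of its agent. The adversary has full knowledge of the system. Tampering with a single link amounts to an additive input at the receiver, so link attacks are included.

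A Byzantine agent can always leave its trajectory while reporting nominal values. The aim is therefore to protect the other agents. Let $\Delta x$ and $\Delta y$ be the differences between the attacked run and the normal run with the same initial state and noise.

\begin{definition}
An attack is \emph{perfect} if $\Delta y(k)=0$ for all $k\ge0$ and $\Delta x_i(k)\ne0$ for some $k$ and some $x_i\notin B$. A matrix $A$ is \emph{$p$-secure} if it has no perfect attack of size at most $p$. A network is \emph{$p$-secure} if almost all its admissible matrices are.
\end{definition}

For $B=\emptyset$ these are the perfect attacks of \cite{WLSS}.

\subsection{Conditions for Perfect Attackability}
The nodes on which the adversary has no direct influence form the set
\begin{equation}
R=\V\setminus(N[B]\cup F).
\end{equation}
We call them \emph{clean}. Let
\begin{equation}
P(z)=\begin{bmatrix}zI_n-A\\ C\end{bmatrix},
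\end{equation}
with rows indexed by $\V$ and columns by $\X$. Column $v$ is supported on $N[v]$. Let $P_{B,F}(z)$ be the submatrix with rows $R$ and columns $\X\setminus B$.

\begin{lemma}\label{rank}
Suppose every link has a nonzero gain. Then $(B,F)$ has a perfect attack if and only if the columns of $P_{B,F}(z)$ are dependent over $\mathbb{R}(z)$.
\end{lemma}
\begin{proof}
Every agent outside $B\cup R$ has a free input, and every observer outside $R$ can report its nominal value. Hence a sequence $\xi$ on $\X\setminus B$ with $\xi(0)=0$ is the deviation of an attack with $\Delta y=0$ exactly when it satisfies the equations of the clean nodes. These read $P_{B,F}(z)\sum_{k\ge1}\xi(k)z^{-k}=0$. The rank over the field of formal Laurent series in $z^{-1}$ equals the rank over $\mathbb{R}(z)$. A nonzero kernel vector over that field takes the required form after multiplication by a power of $z^{-1}$.
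\end{proof}

\section{Vertex Separators and Byzantine Agents}
We now translate Lemma \ref{rank} into a graph condition, using the classical relation between generic rank and matchings \cite{DCW}. A \emph{witness} of an agent $v\notin B$ is a clean node in $N[v]$.

\begin{theorem}\label{char}
The following are equivalent for a network $\G$.
\begin{enumerate}
\item $\G$ is $p$-secure.
\item Some admissible matrix with nonzero gains on all links is $p$-secure.
\item For all $B\subseteq\X$ with $|B|\le p$ and all nonempty $I\subseteq\X\setminus B$,
\begin{equation}
|N[I]\setminus N[B]|\ge|I|+p-|B|. \label{hall}
\end{equation}
\item For all $B\subsetneq J\subseteq\X$ with $|B|\le p$,
\begin{equation}
|\partial J|\ge|\partial B|+p-|B|. \label{sep}
\end{equation}
\item For every $(B,F)$ of size at most $p$, the agents outside $B$ can be assigned distinct witnesses.
\end{enumerate}
\end{theorem}
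\begin{proof}
Clearly 1) implies 2). With $J=I\cup B$ we have $|N[I]\setminus N[B]|=|I|+|\partial J|-|\partial B|$, so 3) and 4) are equivalent.

2) $\Rightarrow$ 3): Suppose \eqref{hall} fails. Let $F$ consist of $p-|B|$ nodes of $N[I]\setminus N[B]$, or of all of them if there are fewer. The columns $I$ of $P_{B,F}$ are then supported on fewer than $|I|$ rows, and Lemma \ref{rank} gives a perfect attack.

3) $\Rightarrow$ 5): Since $|F|\le p-|B|$, we have $|N[I]\cap R|\ge|I|$ for all $I\subseteq\X\setminus B$. Hall's theorem applies.

5) $\Rightarrow$ 1): Fix $(B,F)$ and consider the square submatrix of $P_{B,F}(0)$ whose rows are the witnesses. Give gain $1$ to each edge from an agent to its witness, when that witness is an agent, and gain $0$ to all other edges between agents. The submatrix becomes a signed permutation matrix. Its determinant is therefore a nonzero polynomial in the gains. There are finitely many pairs $(B,F)$, so Lemma \ref{rank} gives 1).
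\end{proof}

\begin{remark}
For $B=\emptyset$, condition \eqref{sep} is the condition $\kappa(\G)\ge p$ of \cite{WLSS}. In general it also requires the outgoing neighbors of $B$ to form a minimum separator between $B$ and $o$. Adding links can destroy this property.
\end{remark}

The same condition with a larger parameter allows the state to be reconstructed.

\begin{theorem}\label{recon}
Let $\G$ be $(2p+1)$-secure and let $w=0$. The following holds for almost all admissible $A$. If two runs, with arbitrary initial states and attacks $(B_1,F_1)$ and $(B_2,F_2)$ of size at most $p$, have the same outputs, then every agent outside $B_1\cup B_2$ has the same state in both runs for all $k\ge0$.
\end{theorem}
\begin{proof}
Let $B=B_1\cup B_2$ and $F=(F_1\cup F_2)\setminus B$. By \eqref{hall}, $|N[I]\cap R|\ge|I|+1$ for all nonempty $I\subseteq\X\setminus B$. We claim that for almost all $A$, the matrix $P_{B,F}(z)$ has full column rank at every $z\in\mathbb{C}$.

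Let $g$ be the number of gains, and fix $I$. Consider the complex triples $(A,z,\xi)$ such that $P_{B,F}(z)\xi=0$, the support of $\xi$ is exactly $I$, and one prescribed entry of $\xi$ equals $1$. If $N[I]\cap R$ contains an observer, there are none. Otherwise, for fixed $(z,\xi)$, each row in $N[I]\cap R$ imposes a nontrivial affine equation on the gains of that row. The pairs $(z,\xi)$ form a set of dimension $|I|$, so the triples form a set of dimension at most $|I|+g-(|I|+1)=g-1$. The matrices $A$ that occur thus lie in a proper algebraic subset of $\mathbb{C}^g$, whose real points have measure zero. A finite union over $I$, $B$ and $F$ proves the claim.

By the Smith normal form, $P_{B,F}(z)$ then has a polynomial left inverse. The difference of the two runs on $\X\setminus B$ is annihilated by $P_{B,F}(\sigma)$, where $\sigma$ is the forward shift. Hence it is zero.
\end{proof}

Thus, if $v$ is not Byzantine, every explanation of the outputs by an attack of size at most $p$ with $v\notin B$ gives the true trajectory of $v$.

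The condition $\kappa(\G)\ge p$ can be checked by maximum flow computations. We next show that Byzantine agents make verification hard. Recall that a set of integers is a \emph{Sidon set} if its nonzero differences are all distinct. There are explicit Sidon sets of size $j$ in an interval of length $O(j^2)$ \cite{ET}.

\begin{theorem}\label{conp}
Deciding whether $\G$ is $p$-secure, given $\G$ and $p$, is coNP-complete.
\end{theorem}
\begin{proof}
A pair $(B,I)$ violating \eqref{hall} certifies insecurity. For hardness we first build a $p$-secure gadget. Take a Sidon set $D$ of size $p$ with smallest element $0$, and let $q=2\max D+1$. The gadget has agents $\mathbb{Z}_q$, all observed, and agent $i$ has edges to $i+D$. Two different translates of $D$ share at most one element.

Suppose that $j$ agents outside $B$ have their observers in $F$. All other agents outside $B$ take their observers as witnesses. For each of the $j$ agents $i$, each of the at most $p-j$ other compromised nodes spoils at most one element of $i+D$. At least $j$ clean elements remain, so distinct witnesses exist.

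Now take an instance of the NP-complete set cover problem \cite{Karp}. It consists of sets $S_1,\dots,S_r$ with nonempty union $U$, and asks whether at most $p$ of them cover $U$, where $1\le p\le r$. Create an agent $v$, an agent for each element, and an agent for each set. Link $v$ to every element. Link each set to its elements and to $v$. Give each element and each set $p+1$ private gadgets, with a link from the owner to agent $0$ of each.

If $B$ is a cover of size at most $p$, then $N[v]\subseteq N[B]$ and \eqref{hall} fails. Suppose there is no such cover, and consider an attack of size at most $p$. On a gadget, a Byzantine owner acts as one additive attack, so the agents of each gadget have witnesses inside it. An owner outside $B$ has a gadget with no compromised node. There the agents use their observers, and agent $0$ serves the owner. Finally, if $v\notin B$, the elements spoiled by any one compromised node lie in a single $S_i$. Some element is therefore clean and serves $v$. By Theorem \ref{char}, the network is $p$-secure.
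\end{proof}

\section{Minimal Design of Secure Networks}
In this section any agent may communicate with any other. As in \cite{WLSS}, $\|A\|_0$ denotes the number of gains, that is, the number of links and self loops. We begin with some necessary conditions.

\begin{lemma}\label{nec}
In a $p$-secure network:
\begin{enumerate}
\item Every out-degree is at least $p$, and $|N[v]\setminus N[u]|\ge p$ for distinct agents $u,v$.
\item $|\partial B|\le m$ whenever $B\subseteq\X$ and $|B|\le p$.
\item $|\partial J|\ge p(p+1)/2$ whenever $J\subseteq\X$ and $|J|\ge p$.
\end{enumerate}
\end{lemma}
\begin{proof}
For 1), use \eqref{hall} with $I=\{v\}$ and $B=\emptyset$ or $B=\{u\}$. For 2), use \eqref{sep} and $\partial\X=\Y$. For 3), add $p$ agents of $J$ one at a time to the empty set. By \eqref{sep} the boundary grows by at least $p,p-1,\dots,1$, and passing to $J$ does not decrease it.
\end{proof}

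In particular $m\ge p(p+1)/2$ whenever $n\ge p$. For large networks we can solve the design problem exactly.

\noindent\textbf{Problem 1}
\begin{align*}
&\min_{\G}\ \|A\|_0\\
&\mbox{s.t. $\G$ is $p$-secure, with $n$ agents and $m$ observers.}
\end{align*}

\begin{theorem}\label{free}
Fix $p,m\ge1$ and let $n$ be sufficiently large. Problem 1 is feasible if and only if $m\ge p^2$. In that case its optimal value is $np+n-m$. For $p\ge2$ the optimum is attained by a network whose agents are strongly connected.
\end{theorem}
\begin{proof}
$\Rightarrow$: Suppose $\G$ is $p$-secure and $m<p^2$. By Lemma \ref{nec}, the sets $N[v]$ are distinct and have size at most $p^2$, and
\begin{equation}
|N[B]|<p^2+p\quad\mbox{whenever }|B|=p. \label{few}
\end{equation}

A sunflower is a family of sets whose pairwise intersections all equal one set, the kernel. The remainders of the sets are the petals. By the Erd\H{o}s--Rado lemma \cite{ER}, every large enough family of distinct sets of a given size contains a sunflower with any prescribed number of members. We apply it repeatedly. All but $c$ agents, where $c$ depends only on $p$, are partitioned into groups of $p^2+1$ agents whose sets $N[v]$ have equal size and form a sunflower. Let $K_v$ and $Q_v$ be the kernel and the petal of a grouped agent $v$.

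Lemma \ref{nec} gives $|Q_v|\ge p$. Applying \eqref{few} to $p$ agents of one group gives $|Q_v|=p$. Since $|N[v]|\ge p+1$, the kernel $K_v$ is nonempty.

Let $W$ be the union of all kernels. We claim that $|W|\le p-1$. Otherwise take $p$ nodes of $W$. For each in turn, choose an agent whose kernel contains it and whose petal avoids these $p$ nodes and the petals already chosen. This is possible because at most $p^2$ nodes must be avoided and each group has $p^2+1$ disjoint petals. The $p$ chosen agents violate \eqref{few}.

Say that a grouped agent $v$ \emph{owns} a pair $(h,b)\in K_v\times Q_v$ if no other agent $u$ has $h,b\in N[u]$. The pairs it does not own form a bipartite graph between $K_v$ and $Q_v$. Suppose this graph has a matching that covers $K_v$. For each matched pair choose an agent $u\neq v$ with both nodes in $N[u]$, and let $B$ be the set of chosen agents. Then $|B|\le|K_v|<p$ and
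\[
|N[v]\setminus N[B]|\le p-|K_v|\le p-|B|,
\]
contrary to \eqref{hall}. By Hall's theorem, some set of $j$ nodes of $K_v$, with $1\le j<p$, has at most $j-1$ neighbors in $Q_v$. Hence $v$ owns at least $j(p-j+1)\ge p$ pairs. Each pair in $W\times\V$ has at most one owner, so
\[
p(n-c)\le(p-1)(n+m).
\]
This is false for large $n$.

$\Leftarrow$: Let $m\ge p^2$. We construct a network in which every out-degree is $p$ and
\begin{equation}
|\partial J|\ge\min\{(p-1)|J|+1,\ p^2\} \label{expand}
\end{equation}
for all nonempty $J\subseteq\X$. Such a network is $p$-secure. Indeed, if $B\subsetneq J$ and $|B|=j\le p$, then
\[
|\partial J|\ge(p-1)(j+1)+1=pj+p-j\ge|\partial B|+p-j .
\]
It has $np+n-m$ gains, which is the minimum allowed by Lemma \ref{nec}.

Divide the agents into $m$ directed paths, called lanes, each with $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$ agents. Observe the last agent of each lane. For $p=1$ this already gives \eqref{expand}. For $p\ge2$, order the lanes cyclically. Every agent will send $p-1$ cross links to the next lane. The first cross links join the last agent of each lane to the first agent of the next. They make the agents strongly connected.

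Let $\Gamma$ be the bipartite graph between a copy of $\X$ and $\V$ that joins $v$ to the nodes of $N[v]$. At this point its only cycle has length $2n$. Put $g=p^2(2p+2)^m$. We add the remaining cross links greedily, in the manner of constructions of graphs of large girth \cite{ES}. For a new cross link from $v$, we choose a target that has received fewer than $2p$ cross links and is at distance greater than $2g$ from $v$ in $\Gamma$. The first requirement excludes at most $\lceil n/m\rceil/2$ agents of the next lane. The second excludes a number bounded independently of $n$, since all degrees in $\Gamma$ are at most $2p+2$. For large $n$ a target always exists. In the end $\Gamma$ has no cycle of length at most $2g$.

If $|J|\le g$, the $(p+1)|J|$ edges of $\Gamma$ at $J$ form a forest on $|J|+|N[J]|$ vertices. Hence $|N[J]|\ge p|J|+1$, which gives \eqref{expand}. Now let $|J|>g$ and suppose $|\partial J|<p^2$. Fewer than $g$ nodes can reach $\partial J$ in at most $m$ steps. So there is an agent $v\in J$ such that all paths of length at most $m$ from $v$ stay in $J$. Following cross links, we see that $J$ meets every lane. Each lane, together with its observer, then contains a node of $\partial J$. Thus $|\partial J|\ge m\ge p^2$, a contradiction.
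\end{proof}

\section{Design under Communication Constraints}
We now fix the observers and a network $\G$ of permitted links. We also allow a subnetwork $\G_0$ of links that must be kept, for instance those of an existing controller. If there are no such links, its out-degrees are at most $1$.

\noindent\textbf{Problem 2}
\[
\mbox{Find a $p$-secure network $\HH$ with }\G_0\subseteq\HH\subseteq\G .
\]

Against additive attacks one may take $\HH=\G$ as soon as $\kappa(\G)\ge p$. Against Byzantine agents, \eqref{sep} asks for small out-degrees together with large boundaries for large sets. Discarding links at random achieves the first goal, but it may remove the few links that cross a bottleneck. We show that one further link per agent repairs all bottlenecks at once.

\begin{theorem}\label{main}
Let $n\ge2$, let the out-degrees of $\G_0$ be at most $d_0$, and put
\[
d=d_0+\lceil16p\log_2n\rceil .
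\]
If $\kappa(\G)\ge112\,pd$, then Problem 2 has a solution that adds at most $d+1$ outgoing links to each agent of $\G_0$. A randomized algorithm finds such a solution with probability at least $1-1/n$ in time $2^{O(p)}n^{O(1)}$.
\end{theorem}
\begin{proof}
Put $s=112pd$, $r=2pd$ and $t=5p$. For each agent $v$, fix a list $L_v\subseteq\partial_\G\{v\}$ of exactly $s$ nodes. Draw $d$ samples uniformly from $L_v$, with all draws independent, and let $S_v$ be the set of sampled nodes. Write $S(I)=\bigcup_{v\in I}S_v$.

\emph{Step 1: small sets.} Let $\mathcal{A}$ be the event that
\begin{equation}
\bigl|S(I)\setminus\bigl(N_{\G_0}[B]\cup S(B)\bigr)\bigr|\ge d|I|/2 \label{small}
\end{equation}
for all disjoint $I,B\subseteq\X$ with $1\le|I|\le t$ and $|B|\le p$.

Fix $I$ and $B$. Reveal the samples of $B$, and then those of $I$ one at a time. Call a sample of $I$ wasted if it lies in $N_{\G_0}[B]$ or repeats a node already revealed. There are at most $2pd+td=s/16$ such nodes, so each sample is wasted with conditional probability at most $1/16$. The probability that at least half are wasted is at most
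\[
2^{d|I|}16^{-d|I|/2}=2^{-d|I|}\le n^{-16p|I|}.
\]
There are at most $(n+1)^p\le n^{2p}$ sets $B$. Hence $\mathcal{A}$ fails with probability at most $n^{2p}\sum_{i\ge1}n^{i-16pi}\le n^{-12}$.

\emph{Step 2: large sets.} Start with $\HH=\G$ and process the agents in a fixed order. When $v$ is processed, it keeps its edges in $\G_0$, its edges to $S_v$, and at most one extra edge. Its other links are deleted. We aim to maintain
\begin{equation}
|\partial_\HH J|\ge r\quad\mbox{for all $J\subseteq\X$ with $|J|\ge t$}. \label{inv}
\end{equation}
This holds initially. The argument uses uncrossing of tight sets, as in \cite{Lovasz}, but here only sets with a large intersection can be uncrossed.

Suppose \eqref{inv} holds just before $v$ is processed. Call $I\subseteq\X\setminus\{v\}$ \emph{tight} if $|I|\ge t$ and $|\partial_\HH I|=r$. If two tight sets share at least $t$ agents, their union is tight by \eqref{submod} and \eqref{inv}. So distinct maximal tight sets $I,I'$ share fewer than $t$ agents. It follows that there are at most $n^t$ maximal tight sets, and that
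\begin{align*}
|N_\HH[I]\cap N_\HH[I']|&\le|I\cap I'|+|\partial_\HH I|+|\partial_\HH I'|\\
&<t+2r<s/3 .
\end{align*}

Call a maximal tight set $I$ \emph{heavy} if $N_\HH[I]$ contains more than $2s/3$ nodes of $L_v$, and \emph{light} otherwise. By the last inequality, at most one is heavy. If $I$ is heavy, then \eqref{inv} for $I\cup\{v\}$ gives
\[
|N_\HH[I\cup\{v\}]|\ge|I|+1+r>|N_\HH[I]| .
\]
So $v$ has an edge, possibly its self loop, to a node outside $N_\HH[I]$. We take this as the extra edge.

The tight sets are determined by the choices made for earlier agents, so they are independent of $S_v$. Call $v$ unlucky if \eqref{inv} holds before $v$ is processed and $S_v\subseteq N_\HH[I]$ for some light $I$. The probability that some agent is unlucky is at most
\[
n\cdot n^t(2/3)^d\le n^{1+5p-9p}\le n^{-3}.
\]

Assume that $\mathcal{A}$ holds and no agent is unlucky. We show that processing $v$ preserves \eqref{inv}. Let $\HH'$ be the new network. Only sets $J$ containing $v$ are affected. If $|J|=t$, we use that edges to sampled nodes are never deleted. By \eqref{small} with $B=\emptyset$,
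\[
|\partial_{\HH'}J|\ge dt/2-t\ge r,
\]
since $d\ge10$. If $|J|>t$, let $I=J\setminus\{v\}$, whose neighborhood is unchanged. We need $|N_{\HH'}[J]|\ge|I|+r+1$. If $I$ is not tight, this follows from \eqref{inv} for $I$. If $I$ is tight, it lies in a maximal tight set $I^*$. Whether $I^*$ is heavy or light, $v$ keeps an edge to a node outside $N_\HH[I^*]\supseteq N_\HH[I]$. This supplies the additional node. By induction, the final network satisfies \eqref{inv}.

\emph{Step 3: security.} We verify \eqref{hall} for the final network $\HH$. If $|I|\le t$, we use \eqref{small} and allow for the at most $p$ extra edges of $B$. This gives
\[
|N_\HH[I]\setminus N_\HH[B]|\ge d|I|/2-p\ge|I|+p .
\]
If $|I|>t$, we use \eqref{inv} and $|N_\HH[v]|\le d_0+d+2\le2d$. This gives
\[
|N_\HH[I]\setminus N_\HH[B]|\ge|I|+2d(p-|B|)\ge|I|+p-|B| .
\]
Hence $\HH$ is $p$-secure by Theorem \ref{char}.

\emph{Step 4: running time.} It remains to find the heavy set $I$ when it exists. It contains more than $2s/3-r\ge s/2+t$ nodes of $L_v$. A uniformly random $t$-subset $T$ of $L_v$ therefore lies in $I$ with probability at least $2^{-t}$. Given $T\subseteq\X\setminus\{v\}$, one minimum cut computation finds the largest minimizer of $|\partial_\HH J|$ over $T\subseteq J\subseteq\X\setminus\{v\}$. If the minimum is $r$, this is the maximal tight set containing $T$, and we test whether it is heavy. With $2^t\lceil4\ln n\rceil$ independent trials per agent, a heavy set is missed at some step with probability at most $n^{-3}$. The total failure probability is at most $n^{-12}+2n^{-3}\le1/n$.
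\end{proof}

\begin{corollary}\label{cor}
Under the hypotheses of Theorem \ref{main}, every matrix admissible for $\G_0$ has arbitrarily small perturbations that are admissible for $\G$ and $p$-secure. If the hypotheses hold with $2p+1$ in place of $p$, the perturbation can also be chosen to have the reconstruction property of Theorem \ref{recon}.
\end{corollary}
\begin{proof}
The given matrix is admissible for $\HH$, and almost all matrices admissible for $\HH$ have the stated properties.
\end{proof}

We turn to lower bounds. A term of order $pd_0$ is necessary. If all links are permitted, then $\kappa(\G)=m$. If in addition $\G_0$ has a set $B$ of $p$ agents with $|\partial B|=pd_0$, then Lemma \ref{nec} forces $m\ge pd_0$.

The term $p^2\log n$ comes from cover-free families, also known as superimposed codes \cite{KS}. The next lemma is a form of the bound of D'yachkov and Rykov \cite{DR}. We include the short argument of F\"uredi \cite{Furedi} to fix the constants.

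\begin{lemma}\label{cff}
Let $p\ge2$, $\ell\ge1$ and $s=\ell\binom p2$. Among any $(2p^2)^\ell-s$ or more subsets $T_v$ of an $s$-element set, not necessarily distinct, one is contained in the union of at most $p-1$ others.
\end{lemma}
\begin{proof}
Suppose not, and let $q=\binom p2$. Call $v$ special if some subset of $T_v$ of size at most $\ell$ lies in no other $T_u$. At most $\sum_{i\le\ell}\binom si\le(eq)^\ell$ indices are special. Since
\[
(2p^2)^\ell\ge(eq+q+p)^\ell\ge(eq)^\ell+s+p,
\]
there are $p$ indices $v_1,\dots,v_p$ that are not. The part of $T_{v_j}$ outside $T_{v_1},\dots,T_{v_{j-1}}$ has more than $(p-j)\ell$ elements. Otherwise it splits into at most $p-j$ pieces of size at most $\ell$, each inside another set, and $T_{v_j}$ is covered by at most $p-1$ others. Summing over $j$ gives more than $\ell q=s$ elements, a contradiction.
\end{proof}

Say that $B$ \emph{hides the initial state} of $v\notin B$ if, with $F=\emptyset$ and $w=0$, it can keep all outputs at zero when $x(0)$ is the unit vector of $v$. This run cannot be distinguished from the unattacked run with $x(0)=0$.

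\begin{theorem}\label{lower}
Let $p\ge2$ and $n\ge2p^2$. There is a network $\G$ with $n$ agents, all of whose links are bidirectional, such that
\[
\kappa(\G)\ge\binom p2\left\lfloor\frac{\log n}{\log(2p^2)}\right\rfloor
\]
and no admissible matrix is $p$-secure. Moreover, for every admissible matrix, some set of at most $p-1$ Byzantine agents hides the initial state of another agent.
\end{theorem}
\begin{proof}
Let $s=\ell\binom p2$ be the stated bound. Take $s$ observed agents, called hubs, and $n-s$ further agents, called leaves. Join each hub in both directions to every other agent. For nonempty $I$, each hub contributes either itself or its observer to $\partial I$. So $\kappa(\G)\ge s$.

Given $A$, let $T_v$ be the set of hubs that give the leaf $v$ a nonzero gain. By Lemma \ref{cff}, there are a leaf $v$ and a set $B$ of at most $p-1$ other leaves with $T_v\subseteq\bigcup_{b\in B}T_b$. Whatever the deviation of $v$, the agents of $B$ can cancel it at each hub of $T_v$, and they send nominal values otherwise. This hides the initial state of $v$. With $F=\{v\}$ it also gives a perfect attack.
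\end{proof}

In this example the leaves could reveal their initial states by transmitting one at a time. We finally show that switching links on and off does not help on every graph.

\begin{theorem}\label{tv}
Let $p\ge2$, $\ell\ge1$ and $s=\ell\binom p2\ge2$. There is a network with $n\le s^{5\ell}$ agents and $\kappa(\G)\ge s$ with the following property. For every sequence $A(0),A(1),\dots$ of admissible matrices, some set of at most $p+1$ Byzantine agents hides the initial state of another agent. In particular $s\ge\binom p2\log n/(5\log s)$.
\end{theorem}
\begin{proof}
Take $s$ complete $s$-ary trees of depth $3\ell$, directed away from their roots. Link every leaf to all $s$ roots, and observe one leaf of each tree. There are at most $2s^{3\ell+1}\le s^{5\ell}$ agents. Remove fewer than $s$ nodes. Every remaining agent is a leaf or has an intact subtree below it, so it reaches a leaf. Also, some tree is intact together with its observer. Hence $\kappa(\G)\ge s$.

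Say that $x_i$ \emph{listens} to $x_j$ at time $k$ if $i\ne j$ and $a_{ij}(k)\ne0$. If no unobserved agent ever listens, the initial state of a root never affects the outputs. Otherwise let $\tau$ be the first time at which an unobserved agent listens, and let $W$ be the set of unobserved agents that listen at time $\tau$. For $v\in W$, let $T_v\subseteq W$ consist of those that listen to $v$ at time $\tau$.

Fix $v\in W$. Suppose there is a set $B'\not\ni v$ of at most $p-1$ agents such that each member of $T_v$ lies in $B'$ or listens to a member of $B'$ at time $\tau$. Form $B$ by adding an agent to which $v$ listens at time $\tau$, and the observed child of $v$ if there is one. Start from the unit vector of $v$. Before time $\tau$, let $B$ send zero, and let it report zero throughout. Then $v$ is the only agent outside $B$ whose state can be nonzero up to time $\tau$. At time $\tau$, the agents of $B$ cancel its effect on $v$ and on $T_v\setminus B$. All states outside $B$ are zero afterwards. So $B$ hides the initial state of $v$, and it suffices to find such $v$ and $B'$.

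If $|T_v|<p$ for some $v\in W$, take $B'=T_v$. Otherwise every agent of $W$ has links to at least $p$ agents of $W$. Following these links, we find a root in $W$. Below it, $W$ contains at least $p^{3\ell}\ge(2p^2)^\ell$ leaves. Their sets $T_v$ are subsets of the $s$ roots, so Lemma \ref{cff} supplies $v$ and $B'$.
\end{proof}

\begin{remark}
These results apply to the function calculation problem of \cite{SH} over point to point links, with one designated decoding node. Place observers on its incoming neighbors. If the graph of agents is $s$-connected, then $\kappa(\G)\ge s$. Indeed, either $\partial I\cap\X$ is a vertex cut, or every observed agent contributes itself or its observer to $\partial I$. By Corollary \ref{cor}, connectivity $O(p^2\log n)$ lets this node recover the initial values of all agents outside $B$ from a time invariant linear iteration. Conversely, add one leaf to the network of Theorem \ref{lower} as the decoding node. This shows that no constant connectivity suffices for such iterations, even against one Byzantine agent.
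\end{remark}

\section{Example: Secure Platooning}
In the platoon of \cite{WLSS}, the $m$ leading vehicles are observed, and every other vehicle $x_i$ transmits to $x_{i+1},\dots,x_{i+p}$. For $2\le i<n-m$ we have
\[
N[x_i]\subseteq N[x_{i-1}]\cup N[x_{i+1}].
\]
So the two vehicles adjacent to $x_i$ can steer it without being detected, for any $p$. By Lemma \ref{nec}, applied to the unobserved vehicles, any repair needs a communication range of at least $p(p+1)/2$ vehicles when $n-m\ge p$. We give an explicit repair with range $O(p^2)$.

Let $p\ge2$ and take a Sidon set of size $6p$ in $[0,\rho]$, where $\rho=O(p^2)$. Split it into two halves, and translate each so that its smallest element is $0$. Call the resulting sets $D$ and $D'$. Observe the leading $m=2\rho+1$ vehicles, where $n\ge m$. An unobserved vehicle $x_i$ has edges to $x_{i+\delta}$ for $\delta\in D$. An observed vehicle $x_i$ has edges to the observed vehicles with index congruent to $i+\delta$ modulo $m$, for $\delta\in D'$.

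The nonzero differences within $D$ and within $D'$ are all distinct modulo $m$. Hence two sets $N[u]$ and $N[v]$ with $u\ne v$ share at most one node. Also $3p\le|N[v]|\le3p+1$.

We verify \eqref{hall}. If $|I|\le2p$, each $v\in I$ has at least
\[
3p-(|I|-1)-|B|\ge p+1-|B|
\]
nodes in $N[v]$ that lie in no other $N[u]$ with $u\in I\cup B$. This gives \eqref{hall}. For $|I|=2p$ we also have
\[
|\partial I|\ge6p^2-\binom{2p}2-2p\ge p(3p+1).
\]
The same bound holds for larger $I$, because one can always delete a vehicle from $I$ without increasing $|\partial I|$. If $I$ contains unobserved vehicles, delete the rearmost, to which no other member transmits. Otherwise delete any vehicle, since then $|\partial I|=|N[I]\cap\X|$. As $|N[B]|\le|B|(3p+1)$, condition \eqref{hall} follows. The platoon is thus $p$-secure with $3p-1$ links per vehicle and $O(p^2)$ observers, whatever its length.

\section{Conclusion}
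We studied scalar linear DCS in which compromised agents may send different values to different neighbors. Security for almost all time invariant gains is still described exactly by vertex separators, but the condition is no longer monotone in the links and is coNP-complete to check. Large unconstrained networks need exactly $p^2$ observers and no additional links. Under communication constraints, the separator size that guarantees a secure design lies between orders $p^2\log n/\log p$ and $p^2\log n$ for $p\ge2$ and $n\ge2p^2$.

Several questions remain. The factor $\log p$ between our bounds is the same as the gap between the classical bounds for cover-free families. The running time in Theorem \ref{main} is exponential in $p$. For time varying gains, our lower bound concerns unknown initial states, and the threshold for perfect attacks is open. Finally, as in \cite{WLSS}, we exclude only attacks with no effect on the outputs, and we do not bound the damage done by attacks whose effect is small relative to the noise.

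\end{document}
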